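\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sch}{\widehat{\mathcal{S}}}
\newcommand{\Th}{\widehat T}
\newcommand{\Ft}{\widetilde F}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}
\title{A tangent law for the incomplete Cholesky interface approximation
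in the Marker-and-Cell Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several preconditioners for the two-dimensional Marker-and-Cell
Stokes--Darcy system approximate a dense interface matrix by means of a
threshold incomplete Cholesky factor of the Darcy block.  We ask how the drop
tolerance should be scaled with the mesh size $h$, and which entries the factor
then contains.  We treat constant permeability on the unit square, the natural
ordering, no diagonal compensation, and a tolerance $h^{\gamma+o(1)}$ as
$h\to0$.  For $5/2<\gamma<3$ the limiting sparsity pattern is a wedge: the
horizontal reach of the fill grows with the height of the grid row at the exact
rate $2\tan(\pi(\gamma-5/2))$.  The factor occupies a vanishing fraction of its
band for $\gamma\le5/2$, an explicit fraction strictly between $0$ and $1$ for
$5/2<\gamma<3$, and asymptotically all of it for $\gamma\ge3$.  The approximate
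and the exact interface matrices are uniformly spectrally equivalent if and
only if $\gamma>5/2$.  The endpoint fails, whatever constant or logarithmic
factor is put into the tolerance.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Stokes--Darcy equations model a viscous fluid in contact with a porous
medium \cite{DQ}.  Their Marker-and-Cell (MAC) discretization \cite{SOL} on two
unit squares, with mesh size $h=1/n$, leads to the double saddle-point matrix
\begin{equation}\label{eq:K}
 \K=\begin{bmatrix}A_d&G^T&0\\ G&-A_s&B^T\\ 0&B&0\end{bmatrix}.
\end{equation}
Its first Schur complement $\Sc_1=A_s+GA_d^{-1}G^T$ is sparse except for one
$n\times n$ block $T$ on the interface.  Greif and He \cite{GH} approximate $T$
by a matrix $\Th$ obtained from the trailing block of a threshold incomplete
Cholesky factor $\Ft$ of the Darcy matrix $A_d$.  We write $\Sch_1$ for the
resulting approximation of $\Sc_1$.  The same construction is used in
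\cite{Greif}.

The present work is prompted by the preconditioner of Chao and Li \cite{CL},
\begin{equation}\label{eq:Q}
 \Qh_\alpha=\begin{bmatrix}A_d&G^T&0\\ 0&\Sch_1&-B^T\\ 0&B&\alpha I
 \end{bmatrix},
\end{equation}
in which $\Th$ is the only inexact ingredient.  It has two parameters.  For the
first, $\alpha$, those authors derive the rule $\alpha=\alpha_0\min\{1,\kappa\}$,
where $\kappa$ is the permeability.  The second is the drop tolerance $\eps$,
for which they use the default value $10^{-2}$.  Their iteration counts are
flat for $\kappa=1$, but for $\kappa=10^{-8}$ and viscosity $\nu=1$ they rise
from $13$ to $29$ as $n$ goes from $32$ to $256$.  Is there a rule for $\eps$ as
well, and how much of the factor does it force one to store?

The theory of incomplete factorizations says little about this.  Existence and
the regular splitting property for M-matrices are due to Meijerink and van der
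Vorst \cite{MV}.  Condition numbers for the model problem with a fixed stencil
were studied by Gustafsson \cite{Gus} and by Chan and Elman \cite{CE}.
Threshold strategies \cite{Mun,Saad} come with bounds on the factorization
residual; see \cite{LMS} for recent work.  For our matrix such bounds show that
$\eps\ll h^3$ is enough.  They do not tell which entries are kept, because
each decision to drop an entry changes all later ones.  We know of no
published description of the pattern when the tolerance is a power of $h$.

We obtain one for the natural ordering, without diagonal compensation.  Let
$\eps=h^{\gamma+o(1)}$ and put
\begin{equation}\label{eq:eta}
 \eta_\gamma=\begin{cases}0,&0\le\gamma\le5/2,\\
 2\tan\bigl(\pi(\gamma-\tfrac52)\bigr),&5/2<\gamma<3,\\
 \infty,&\gamma\ge3.\end{cases}
\end{equation}
Theorems~\ref{thm:upper} and \ref{thm:lower} show that in grid row $y$ the
factor joins the nodes whose horizontal distance is below $\eta_\gamma y$ and
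no others, up to an error $o(n)$ and away from the walls.  This gives the limit
of $\nnz(\Ft)/n^3$ in closed form (Theorem~\ref{thm:fill}).  For instance,
$\eps=h^{11/4}$ produces five sixths of the entries of the complete factor.
Theorem~\ref{thm:robust} then answers the question above.  The spectrum of
$\Sch_1^{-1}\Sc_1$ stays in a fixed positive interval, for all fine meshes and
all $\nu$ and $\kappa$, if and only if $\gamma>5/2$.  Every such tolerance
requires a positive fraction of the storage of the complete factor.  For
$\gamma\le5/2$ the spectrum of $\Qh_\alpha^{-1}\K$ is not uniformly bounded
either, even with the rule for $\alpha$ (Proposition~\ref{prop:Q}).

The proofs treat the edge of the pattern as a moving boundary.  We write the
entries of $\Ft$ as sums over paths, in the spirit of the fill-path theorems of
\cite{RT,HP} and of the random walk interpretation of the complete
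factorization in \cite{QS}.  From one row to the next, the two ends of a long
path move like Cauchy processes.  The tangent then comes from the known
boundary exponent of a Cauchy process with drift \cite{Bin}, which also governs
the obstacle problem for the half Laplacian with drift \cite{FR}.  The use of
one-sided powers as barriers is borrowed from that subject.

Section~\ref{sec:system} describes the blocks of $\K$, and
Section~\ref{sec:ic} the factorization.  Section~\ref{sec:walk} collects the
random walk estimates.  The sparsity pattern is determined in
Section~\ref{sec:pattern}, and Section~\ref{sec:choice} draws the consequences
for the preconditioner.  Section~\ref{sec:concl} lists what remains open.

\section{The algebraic system and the interface block}\label{sec:system}

We use the matrices of \cite{GH,CL}, with constant $\kappa>0$, Dirichlet
conditions on the outer walls, and $n\ge2$.  The letters $c$ and $C$ denote
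positive constants that may change from line to line and never depend on $n$,
$\nu$ or $\kappa$.  Inequalities between matrices are entrywise, and $\preceq$
is the positive semidefinite order.

{\bf The Darcy block.}
The Darcy cells are the nodes $(a,y)$ of $\V=\{1,\dots,n\}^2$, and the row
$y=n$ touches the interface $\Gamma$.  They are ordered row by row from the
bottom, and from left to right in each row.  We have $A_d=\kappa h^{-2}A$, where
$A_{uv}=-1$ for nearest neighbours and the other off-diagonal entries vanish.
The diagonal entry $D_u$ equals $4$, plus the number of Dirichlet walls (left,
right, bottom) that the cell touches, minus $1$ in the top row.  The distance
to these walls is measured by
\[
 r(a,y)=\min\{a,\;n+1-a,\;y\}.
\]
If $M=\Ft\Ft^T$ is the incomplete factorization of the normalized matrix $A$,
then the interface block and its approximation are
\begin{equation}\label{eq:T}
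 T=\kappa^{-1}(A^{-1})_{\Gamma\Gamma},\qquad
 \Th=\kappa^{-1}\Ft_{22}^{-T}\Ft_{22}^{-1}=\kappa^{-1}(M^{-1})_{\Gamma\Gamma}.
\end{equation}
Here $\Ft_{22}$ and the subscript $\Gamma\Gamma$ denote trailing $n\times n$
blocks.

{\bf The Stokes blocks.}
The velocities are split into horizontal ones, vertical ones on $\Gamma$, and
the remaining vertical ones.  Then
\[
 A_s=\begin{bmatrix}A_{11}&A_{12}&0\\0&A_{22}&A_{23}\\0&A_{32}&A_{33}
 \end{bmatrix},\qquad A_{22}=2\nu n^2I,\quad
 A_{23}=2A_{32}^T=\begin{bmatrix}-A_{22}&0\end{bmatrix}.
\]
The blocks $A_{11}$ and $A_{33}$ are symmetric positive definite, and $A_{33}$
is $\nu$ times the five-point Dirichlet Laplacian.  We have
$\Sc_1=A_s+\diag(0,T,0)$ and $\Sch_1=A_s+\diag(0,\Th,0)$.  In
$B=[B_x\ B_0\ B_y]$ the block $B_0$ is $n[I\ 0]^T$, and the kernel of
$[B_x\ B_y]^T$ consists of the constant vectors \cite[Lem.~3.2]{GH}.

\begin{lemma}\label{lem:modes}
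Let $N=A_{22}-A_{23}A_{33}^{-1}A_{32}$.  The symmetric matrices $T$ and $N$ have
common eigenvectors, with eigenvalues $T_j\asymp n/(\kappa j)$ and
$N_j\asymp\nu nj$ for $1\le j\le n$.  The spectrum of $\Sch_1^{-1}\Sc_1$ consists
of $1$ and the eigenvalues of $(N+\Th)^{-1}(N+T)$.
\end{lemma}

\begin{proof}
Separate variables with the vectors $\sin(j\pi(a-\frac12)/n)$, as in
\cite{Chan}, and define $\mu_j\asymp j/n$ by $\sinh(\mu_j/2)=\sin(j\pi/2n)$.
Solving the recurrences in the vertical direction gives
\[
 \kappa T_j=\frac{\sinh((n-\frac12)\mu_j)}{2\sinh(\mu_j/2)\cosh(n\mu_j)},\qquad
 N_j=2\nu n^2\Bigl(1-\frac{\sinh((n-1)\mu_j)}{\sinh(n\mu_j)}\Bigr),
\]
and the estimates follow.  Since $\Sch_1$ is block upper triangular, the
interface block of its inverse is $(N+\Th)^{-1}$.  The last claim follows from
$\Sch_1^{-1}\Sc_1=I+\Sch_1^{-1}\diag(0,T-\Th,0)$.
\end{proof}

\section{The threshold factorization}\label{sec:ic}

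\subsection{The algorithm}

For each node $u$ in turn, and for all $v>u$, one computes
\begin{equation}\label{eq:rec}
 d_u=D_u-\sum_{k<u}\frac{\hat w_{ku}^2}{d_k},\qquad
 w_{uv}=-A_{uv}+\sum_{k<u}\frac{\hat w_{ku}\hat w_{kv}}{d_k}.
\end{equation}
The candidate $w_{uv}$ is then either \emph{kept}, $\hat w_{uv}=w_{uv}$, or
\emph{dropped}, $\hat w_{uv}=0$.  The factor has the entries
$\Ft_{uu}=d_u^{1/2}$ and $\Ft_{vu}=-\hat w_{uv}d_u^{-1/2}$.  Thus $M=A+R$, where
$R$ is symmetric and holds the dropped candidates.

About the dropping rule we assume only that candidates below $\eps_-$ are
dropped and candidates of size at least $\eps_+$ are kept, where
\begin{equation}\label{eq:gamma}
 0<\eps_-\le\eps_+,\qquad \eps_\pm=n^{-\gamma+o(1)}\quad(n\to\infty)
\end{equation}
for some $\gamma\ge0$.  The rule is applied to $A$ and does not involve $\kappa$.
The pivots lie in $[1,6]$ by Lemma~\ref{lem:paths} below, so this covers
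tolerances relative to the pivot or to a column norm of $A$.  A fixed tolerance
corresponds to $\gamma=0$.

The candidates that can be nonzero are of two kinds.  We write $H_y(a,b)$,
$a<b$, for the one that joins $(a,y)$ to $(b,y)$, and $U_y(a,b)$, $a\le b$, for
the one that joins $(b,y)$ to $(a,y+1)$.  In both cases we speak of a
\emph{position} of \emph{level} $y$ and \emph{span} $b-a$, whose \emph{points}
are $(a,y)$ and $(b,y)$.  Hats denote the values after dropping.  There are
$n^2$ positions on each level $y<n$.  The contribution of row $y-1$ to row $y$
is the symmetric matrix given by $X_1=0$ and
\begin{equation}\label{eq:X}
 X_y(a,b)=\sum_{k\ge\max\{a,b\}}
 \frac{\widehat U_{y-1}(a,k)\,\widehat U_{y-1}(b,k)}{d_{(k,y-1)}} .
\end{equation}

\subsection{A representation by paths}

A path is a sequence of nodes in which consecutive nodes are neighbours.  Its
\emph{full weight} is the product of $1/D_u$ over all its nodes, counted with
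repetitions.  Its \emph{inner weight} omits the two ends.  An \emph{arch} is a
path with at least one step whose interior nodes all strictly precede both
ends.  The ends of an arch either coincide or form a position, and we call the
arch kept if they coincide or the position is kept.  A \emph{subarch} of a path
is a consecutive part that is an arch, and a path is \emph{admissible} if all
its subarches are kept.  An \emph{excursion} below row $y$ is an arch with both
ends in row $y$ and a nonempty interior in lower rows.

\begin{lemma}\label{lem:paths}
\begin{enumerate}
\item[(i)] The candidate $w_{uv}$ is the total inner weight of the arches from
$u$ to $v$ whose proper subarches are kept.  The same sum for $v=u$ equals
$D_u-d_u$.  The same sum over the excursions from $(a,y)$ to $(b,y)$ equals
$X_y(a,b)$.
\item[(ii)] $1\le d_u\le6$, $R\ge0$, and $H_y(a,b)\ge X_y(a,b)$.
\item[(iii)] $(M^{-1})_{uv}$ is the total full weight of the admissible paths
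from $u$ to $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $u$.  Cut an arch that is not a single step at its visits to
its last interior node $k$, ``last'' referring to the ordering.  The pieces are
an arch from $u$ to $k$, some closed arches at $k$, and an arch from $k$ to $v$.
Every proper subarch lies within one piece, because it cannot have $k$ in its
interior.  The closed arches and the visits to $k$ contribute
$\sum_{t\ge0}(D_k-d_k)^tD_k^{-t-1}=1/d_k$.  Summing over $k$ gives
\eqref{eq:rec}, and summing over the $k$ in row $y-1$ gives \eqref{eq:X}.  A
closed arch at $u$ starts with a step to one of at most two earlier neighbours.
After that step the weights are the probabilities of a walk that may be killed,
since $D_k$ is at least the number of neighbours of $k$.  Hence
$0\le D_u-d_u\le2$.  As $3\le D_u\le6$, the induction proceeds and (i) and (ii)
follow.

Expanding the inverse of the triangular factor gives
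\[
 (M^{-1})_{uv}=\sum_k\frac{Y_{uk}Y_{vk}}{d_k},\qquad
 Y_{uk}=\sum_{u=u_0<\dots<u_t=k}\ \prod_{i<t}
 \frac{\hat w_{u_iu_{i+1}}}{d_{u_i}} .
\]
Given a path from $u$ to $v$, let $k$ be its last node in the ordering.  Cut
the part up to the first visit to $k$ whenever the path is at its running
maximum.  Treat the reversed part after the final visit in the same way, and
cut the middle part at the visits to $k$.  No subarch has a cut in its
interior, so (i) identifies the two sums in (iii).
\end{proof}

A large candidate keeps its neighbours alive, in the following sense.

\begin{lemma}\label{lem:spread}
Let $J\ge0$ and $\eps_+\le6^{-J-1}$.
\begin{enumerate}
\item[(i)] All positions of span at most $J$ and level at least $2$ are kept.
\item[(ii)] Let $y<n$ and $1\le a-J\le a<b\le b+J\le n$.  If
$H_y(a,b)\ge6^{2J+2}\eps_+$, then $U_y(a-J,b+J)$ and $H_{y+1}(a-J,b+J)$ are kept.
\end{enumerate}
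\end{lemma}

\begin{proof}
Candidates between neighbours are at least $1$.  Retaining one term of
\eqref{eq:rec} gives
\[
 U_y(a,b)\ge\tfrac16\widehat U_y(a,k)\widehat H_y(k,b)\quad(a\le k<b),\qquad
 H_{y+1}(a,b)\ge\tfrac16\widehat U_y(a,b).
\]
With $k=b-1$ we get $U_y(a,b)\ge6^{-(b-a)}$ for $b-a\le J$, and (i) follows.
In (ii) we get $U_y(a-J,b)\ge6^{-J-1}H_y(a,b)$.  Each step of $b$ to the right
and the final passage to $H_{y+1}$ cost a factor $6$, and all these values are
at least $\eps_+$.
\end{proof}

\section{Random walk estimates}\label{sec:walk}

A \emph{leg} is a simple random walk on $\Z^2$ started at the origin and
stopped on reaching row $1$.  Let $\xi$ be its final abscissa and
$\beta_j=\Pb(\xi=j)$.  Let $\Delta$ be its largest distance from the origin in
the maximum norm.  Its successive visits to row $0$ form a walk on $\Z$ with a
geometric number of steps, of mean $3$, and with step law
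$(\delta_1+\delta_{-1}+\beta)/3$.  Denote by $Z^+$ and $Z^-$ the sums of the
positive and of the negative parts of these steps.  All visits to row $0$ lie
in $[-Z^-,Z^+]$, and so does $\xi$.  With $*$ for convolution,
\begin{equation}\label{eq:betafix}
 \beta=\sum_{t\ge0}4^{-t-1}(\delta_1+\delta_{-1}+\beta)^{*t}.
\end{equation}

\begin{lemma}\label{lem:leg}
The law $\beta$ is symmetric and positive, $\beta_j\sim1/(\pi j^2)$, and
$\beta^{*t}_j\le C/(t+|j|)$.  Moreover $\Pb(\Delta>t)\le C/t$, and
$t\,\Pb(\xi>t)$ and $t\,\Pb(Z^\pm>t)$ tend to $1/\pi$ as $t\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:betafix} the characteristic function is
$\hat\beta(k)=2-\cos k-\sqrt{(2-\cos k)^2-1}$.  It is smooth on $[0,2\pi]$ with
slopes $-1$ and $1$ at the ends, so integration by parts gives the asymptotics
of $\beta_j$.  On $[0,\pi]$ it is positive, decreasing and at most $e^{-ck}$.
Hence $\beta^{*t}_j\le C/t$ and, after one integration by parts,
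$\beta^{*t}_j\le C/|j|$.

Let $i=1-y$ be the depth below row $1$, and let $t$ be an integer.  The function
$(a^2-i^2+2ti)/t^2$ is discrete harmonic.  It is nonnegative on $i=0$ and at
least $1$ on the other three sides of the box $|a|\le t$, $0\le i\le t$.  At the
starting point it is below $2/t$, which bounds the tail of $\Delta$.

Finally, a sum of independent nonnegative variables with common tail $\sim c/t$
and an independent geometric number of terms has the tail of one term times
the mean number of terms, asymptotically \cite[App.~A3]{EKM}.  For $Z^\pm$ this
gives $3\cdot1/(3\pi t)$.
\end{proof}

Take two independent legs and numbers $\lambda_1,\lambda_2\ge0$ with
$\lambda_1+\lambda_2=2$.  From now on
\begin{equation}\label{eq:YZ}
 Y=-\lambda_1\xi_1+\lambda_2\xi_2,\qquad Z=\lambda_1Z_1^-+\lambda_2Z_2^+,\qquad
 \Delta=\max\{\Delta_1,\Delta_2\}.
\end{equation}
Then $Y$ is symmetric, $Y\le Z$, and uniformly in $\lambda_1,\lambda_2$,
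\begin{equation}\label{eq:tails}
 t\,\Pb(Y>t)\to2/\pi,\qquad t\,\Pb(Z>t)\to2/\pi .
\end{equation}
Indeed, for fixed $\iota\in(0,1)$, either sum exceeds $t$ only if one term
exceeds $(1-\iota)t$ or both exceed $\iota t$.  It does exceed $t$ if one term
exceeds $(1+\iota)t$ and the other is below $\iota t$ in modulus.

The next lemma is the source of the tangent.  For $0<p<1$ put
$\psi(x)=(\max\{x,0\})^p$.

\begin{lemma}\label{lem:power}
Fix $\eta>0$.  As $x\to\infty$, uniformly in $\lambda_1,\lambda_2$,
\[
 \E\,\psi(x-\eta-Y)=\psi(x)+\bigl(c_{p,\eta}+o(1)\bigr)x^{p-1},\qquad
 c_{p,\eta}=p\Bigl(2\tan\bigl(\pi(p-\tfrac12)\bigr)-\eta\Bigr).
\]
In particular $c_{p,\eta}$ has the sign of $p-p(\eta)$, where
$p(\eta)=\frac12+\frac1\pi\arctan\frac\eta2$.
\end{lemma}

\begin{proof}
By the symmetry of $Y$,
\[
 \E\,\psi(x-Y)-\psi(x)=x^{p-1}\int_0^\infty
 \bigl[\psi'(1+t)-\psi'(1-t)\bigr]\,x\,\Pb(Y>xt)\,dt .
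\]
We have $x\,\Pb(Y>xt)\le C/t$, and the bracket divided by $t$ is absolutely
integrable.  By \eqref{eq:tails} and dominated convergence the integral tends
to
\[
 \frac{2p}{\pi}\;\mathrm{p.v.}\!\int_0^\infty\frac{u^{p-1}}{u-1}\,du
 =-2p\cot(\pi p).
\]
Now replace $x$ by $x-\eta$ and expand $\psi(x-\eta)$.
\end{proof}

For the lower bound the legs have to be confined, and the boundary has to be
curved on a large scale $s$.  Neither changes the exponent.

\begin{lemma}\label{lem:step}
Let $\eta>0$, $p(\eta)<p<1$ and $0<\vartheta\le1$.  There are
$x_1\ge1$, $s_1$ and $C_1$, depending only on these numbers, with the following
property.  Put $\Psi=\max\{\psi-x_1^p,0\}$ and
\[
 \G=\{\Delta\le\vartheta s,\ \ Z+\Delta^2/s\le x-\eta\}.
\]
Then for $s\ge s_1$, $x\ge x_1$ and all $\lambda_1,\lambda_2$,
\[
 \E\bigl[\one_\G\,\Psi(x-\eta-Y-\Delta^2/s)\bigr]\ge(1-C_1/s)\,\Psi(x).
\]
\end{lemma}

\begin{proof}
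Let $I=\E[\one_\G\psi(x-\eta-Y-\Delta^2/s)]$.  The left-hand side is at least
$I-x_1^p$.  Since $|\psi(u)-\psi(v)|\le|u-v|^p$ and $2p>1$, the term
$\Delta^2/s$ changes $I$ by at most
$s^{-p}\E[\Delta^{2p};\Delta\le s]\le Cs^{p-1}$.  So for large $x$,
Lemma~\ref{lem:power} gives
\begin{equation}\label{eq:I}
 I\ge x^p+\tfrac12c_{p,\eta}x^{p-1}-Cs^{p-1}
 -\E\bigl[\one_{\G^c}\psi(x-\eta-Y)\bigr].
\end{equation}
As $\Pb(|Y|>t)\le C/t$, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:weak}
 \E\bigl[\one_{\mathcal E}\psi(x-\eta-Y)\bigr]
 \le x^p\,\Pb(\mathcal E)+C\,\Pb(\mathcal E)^{1-p}.
\end{equation}

Let $0<\iota<1/2$ and $x\ge2\eta/\iota$.  The event $\{Y>(1-\iota)x\}$
contributes at most $C\iota^px^{p-1}$ to the last term of \eqref{eq:I}.  The
rest of $\G^c$ lies in
\[
 \mathcal E=\{\Delta>\vartheta s\}\cup\{\Delta^2/s>\iota x/2\}
 \cup\{Z>(1-\iota)x\ge Y\}.
\]
The third event has probability $o(1/x)$, by \eqref{eq:tails} and $Y\le Z$.
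Hence $x\,\Pb(\mathcal E)\le Cx/s+C(x/\iota s)^{1/2}+o(1)$.  Choose $\iota$
small, then $x_1$ large and $c'$ small.  By \eqref{eq:I} and \eqref{eq:weak},
$I\ge x^p$ for $x_1\le x\le c's$, which proves the claim in that range.

For $x>c's$ we have $\Pb(\G^c)\le C/s$, and the same two inequalities give
$I\ge x^p-Cx^p/s$.  If $s$ is large then $x^p\le2\Psi(x)$ in this range, and the
claim follows again.
\end{proof}

\section{The sparsity pattern}\label{sec:pattern}

Throughout this section the dropping rule satisfies \eqref{eq:gamma}.  Note that
$p(\eta_\gamma)=\gamma-2$ for $5/2\le\gamma<3$.  Both bounds below express the
same fact: at an edge that advances by $\eta$ cells per row, the candidates are
of size $n^{-2-p(\eta)+o(1)}$.

\subsection{The fill cannot advance faster}

\begin{theorem}\label{thm:upper}
Let $\gamma<3$, $\eta>\eta_\gamma$ and $\delta>0$.  For all sufficiently large
$n$, every kept position of level $y$ has span at most $\eta y+\delta n$.
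\end{theorem}

\begin{proof}
Put $m(y)=\eta y+\delta n$ and $L=\delta n/2$.  Choose $p$ with
$\max\{0,\gamma-2\}<p<p(\eta)$.  By Lemma~\ref{lem:power} with
$\lambda_1=\lambda_2=1$ there is $x_1$ such that
\begin{equation}\label{eq:super}
 \E\,\psi(x-\eta-Y)\le\psi(x)-cx^{p-1}\qquad(x\ge x_1).
\end{equation}
For $j\in\Z$ let $\bar X_y(j)$ be the maximum of $X_y(a,b)$ over $b-a=j$, or
zero if there is no such pair.  Below the top row $D_u\ge4$, so
$\bar X_y\le\beta$ by Lemma~\ref{lem:paths}.  Define
\[
 g_y=\sum_{t\ge0}4^{-t-1}(\delta_1+\delta_{-1}+\bar X_y)^{*t},
\]
so that $g_y\le\beta$ by \eqref{eq:betafix}.  Cutting paths at their visits to
row $y<n$ shows that
\begin{equation}\label{eq:gbound}
 H_y(a,b),\ U_y(a,b)\le16\,g_y(b-a),\qquad\bar X_{y+1}\le g_y .
\end{equation}

Let $\bar X_y^+$ be the restriction of $\bar X_y$ to $j>L$, and let $g_y^0$ be
the part of $g_y$ in which no step exceeds $L$.  Splitting at the first step that
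does, we get $g_y=g_y^0+g_y^0*\bar X_y^+*g_y$.  If $t$ steps, none above $L$, add
up to $j\ge3L/2$, then two of them are at least $L/2t$.  The steps have weights
at most $(\delta_1+\delta_{-1}+\beta)/4$, of total mass $3/4$.  Sum over one of
the two large steps and note that the other is then determined by the rest.
This gives
\[
 g_y^0(j)\le C\sum_{t\ge2}t^2(3/4)^{t}\,\frac tL\,\frac{t^2}{L^2}\le Cn^{-3},
\]
and therefore
\begin{equation}\label{eq:linear}
 g_y(j)\le Cn^{-3}+\E\,\bar X_y^+(j+Y)\qquad(j\ge3L/2).
\end{equation}

We prove by induction on $y$ that, for a large constant $C_0$,
\begin{equation}\label{eq:upind}
 \bar X_y(j)\le C_0n^{-2-p}\,\psi\bigl(m(y-1)+x_1-j\bigr)\qquad(j>L).
\end{equation}
This is trivial for $y=1$.  For $L<j\le3L/2$ it holds on all levels once $C_0$
is large, because $\beta_j\le Cn^{-2}$ and $m(y-1)-j\ge L/2$.

Assume \eqref{eq:upind} for some $y<n$.  Let $3L/2<j\le m(y)$ and
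$x=m(y)+x_1-j$, so that $x_1\le x\le Cn$.  By \eqref{eq:linear} and
\eqref{eq:super},
\[
 g_y(j)\le C_0n^{-2-p}\psi(x)+Cn^{-3}-cC_0n^{-2-p}x^{p-1}
 \le C_0n^{-2-p}\psi(x),
\]
provided $C_0$ is large enough, independently of $y$ and $n$.  For $j>m(y)$ the
monotonicity of $\psi$ gives instead
\[
 g_y(j)\le Cn^{-3}+C_0x_1^p\,n^{-2-p}=o(\eps_-).
\]
By \eqref{eq:gbound}, all positions of level $y$ and span above $m(y)$ are
dropped.  By \eqref{eq:X}, $\bar X_{y+1}$ then vanishes beyond $m(y)$.  Together
with \eqref{eq:gbound} this proves \eqref{eq:upind} for $y+1$.

On the top level, $H_n(a,b)$ with $b-a>1$ is the sum of $X_n(a,b)$ and of terms
containing $\widehat H_n(k,b)$ with $k<a$.  By induction on $a$ it vanishes for
$b-a>m(n-1)$.
\end{proof}

\subsection{The fill does advance at this rate}

We begin with short spans.

\begin{lemma}\label{lem:box}
There are absolute constants $c_1\in(0,1/4]$ and $c_2>0$ such that the following
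holds for large $s$.  Suppose that the box $|a'-a|\le s/2$, $y-s/2\le y'<y$
consists of nodes with $r\ge2$, and that every position with both points in the
box is kept.  Then $X_y(a,b)\ge c_2s^{-2}$ for $0<b-a\le c_1s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:paths}, $X_y(a,b)$ is at least the probability that a simple
random walk from $(a,y-1)$ first reaches row $y$ at $b$ without having left the
box.  By Lemma~\ref{lem:leg} the walk leaves through the sides or the bottom
with probability at most $C/s$.  From there it first reaches row $y$ at $b$ with
probability at most $C/s$.  So $X_y(a,b)\ge\beta_{b-a}-Cs^{-2}$, and it suffices
to take $c_1$ small.
\end{proof}

The main step lets a narrow band grow at a prescribed speed.

\begin{proposition}\label{prop:grow}
Let $\eta>0$, $p(\eta)<p<1$ and $\Lambda\ge1$.  There are $s_0$ and $c_0>0$,
depending only on these numbers, with the following property.  Let $s\ge s_0$
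and $\eps_+\le c_0s^{-2-p}$.  Consider a position of level $y^*$ with points
$(a^*,y^*)$, $(b^*,y^*)$ and span $0<\ell\le\Lambda s$.  Suppose that
\[
 \Rc=\{(a,y)\in\Z^2:\ a^*-2s\le a\le b^*+2s,\ \
 y^*-\ell/\eta-s\le y\le y^*\}
\]
consists of nodes with $r\ge2$, and that all positions of span at most $s$ with
points in $\Rc$ are kept.  Then the given position is kept.
\end{proposition}

\begin{proof}
Let $a_0=(a^*+b^*)/2$ and $\varphi(t)=\sqrt{t^2+s^2}-s$.  For $a<b$ define
\[
 x_y(a,b)=\ell-\eta(y^*-y)-(b-a)-2\varphi\Bigl(\frac{a+b}2-a_0\Bigr).
\]
Then $x_{y^*}(a^*,b^*)=0$.  Since $\varphi(t)\ge|t|-s$, the condition
$x_y(a,b)\ge0$ with $y\le y^*$ forces $a,b\in[a^*-s,b^*+s]$.  Since
$|\varphi'|\le1$ and $\varphi''\le1/s$,
\begin{equation}\label{eq:taylor}
 x_y(a+i,b+i')\ge x_{y+1}(a,b)-\eta+\lambda_1i-\lambda_2i'
 -\max\{i^2,i'^2\}/s,
\end{equation}
where $\lambda_{1}=1-\varphi'$ and $\lambda_2=1+\varphi'$ are evaluated at
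$(a+b)/2-a_0$.  These weights are nonnegative and have sum $2$ at every point,
so Lemma~\ref{lem:step} applies to them.  Take $x_1$, $C_1$ and $\Psi$ from that
lemma, with $\vartheta=c_1/4$.  Put $y_0=\lfloor y^*-\ell/\eta\rfloor$ and
\[
 e_y=c_2\Lambda^{-p}(1-C_1/s)^{y-y_0}.
\]
As $y^*-y_0\le\Lambda s/\eta+1$, we have $e_y\ge c$ for $y\le y^*$ when $s$ is
large.  We prove the following statements for $y_0\le y\le y^*$ by induction.
\begin{enumerate}
\item[$(\mathrm A_y)$] $X_y(a,b)\ge e_ys^{-2-p}\,\Psi(x_y(a,b))$ for all
$1\le a<b\le n$.
\item[$(\mathrm B_y)$] Every position of level $y$ with $a<b$ and
$x_y(a,b)\ge0$ is kept.
\end{enumerate}
Both are trivial for $y=y_0$, where $x_y<0$, and $(\mathrm B_{y^*})$ contains
the assertion.

\emph{$(\mathrm A_{y-1})$ and $(\mathrm A_y)$ imply $(\mathrm B_y)$.}
Spans up to $s$ are kept by hypothesis, so let $b-a>s$.  Put
$J=\lceil x_1+\eta\rceil$ and assume $s>2J$.  At $(a+J,b-J)$ both $x_y$ and
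$x_{y-1}$ are at least $2x_1$.  So $H_y$ and $H_{y-1}$ are at least $cs^{-2-p}$
there, which exceeds $6^{2J+2}\eps_+$ if $c_0$ is small.
Lemma~\ref{lem:spread}(ii) on level $y-1$ shows that $H_y(a,b)$ is kept.  On
level $y$, if $y<n$, it shows that $U_y(a,b)$ is kept.

\emph{$(\mathrm A_y)$ and $(\mathrm B_y)$ imply $(\mathrm A_{y+1})$.}
We may assume $x:=x_{y+1}(a,b)>x_1$.  If $b-a\le c_1s$, the claim follows from
Lemma~\ref{lem:box}, because $x\le\Lambda s$.

Let $b-a>c_1s$.  Run two independent legs from $(a,y)$ and $(b,y)$, and remove
their final upward steps.  They now end at $(a+\xi_1,y)$ and $(b+\xi_2,y)$.  On
the event $\G$ of Lemma~\ref{lem:step} they stay in $\Rc$ and below the top row,
so their probabilities equal their full weights.  Build an excursion below
row $y+1$ by concatenating
\begin{itemize}
\item the step down from $(a,y+1)$ and the first leg,
\item an excursion $\omega$ counted in $X_y(a+\xi_1,b+\xi_2)$,
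\item the reversed second leg and the step up to $(b,y+1)$.
\end{itemize}
The span of $\omega$ exceeds $c_1s/2$, while each leg has width at most
$c_1s/2$.  Hence $\omega$ and the two legs can be recovered from the result.

We check that its proper subarches are kept.  A subarch with an end in the
interior of $\omega$ cannot have a node of row $y$ in its interior.  It is thus
a proper subarch of $\omega$, and kept.  A subarch lying within the first or the
third part has span at most $s$, and is kept by hypothesis.  Any other proper
subarch contains $\omega$.  Its ends then lie in row $y$ or $y+1$, so they form
a position $(a+i,b+i')$ of level $y$, where $a+i$ and $b+i'$ are abscissae of
visits of the two legs to row $y$.  By \eqref{eq:taylor},
\[
 x_y(a+i,b+i')\ge x-\eta-Z-\Delta^2/s\ge0\quad\text{on }\G,
\]
and this position is kept by $(\mathrm B_y)$.

Lemma~\ref{lem:paths}(i), $(\mathrm A_y)$, \eqref{eq:taylor} and
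Lemma~\ref{lem:step} now give
\begin{align*}
 X_{y+1}(a,b)&\ge\E\bigl[\one_\G X_y(a+\xi_1,b+\xi_2)\bigr]\\
 &\ge e_ys^{-2-p}\,\E\bigl[\one_\G\Psi(x-\eta-Y-\Delta^2/s)\bigr]
 \ge e_{y+1}s^{-2-p}\,\Psi(x).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma>5/2$.
\begin{enumerate}
\item[(i)] There is $C_\gamma$ such that, for all sufficiently large $n$, a
position of span $\ell$ is kept whenever $r\ge C_\gamma\ell$ at both its points.
\item[(ii)] Let $0<\eta<\eta_\gamma$ and $\delta>0$.  For all sufficiently large
$n$, a position of level $y$ and span at most $\eta y$ is kept whenever
$r\ge\delta n$ at both its points.
\end{enumerate}
\end{theorem}

\begin{proof}
For any $0<\eta'<\eta_\gamma$ we can choose $p$ with
$p(\eta')<p<\min\{1,\gamma-2\}$.  For every fixed $c_0$ and all large $n$ we
then have $\eps_+\le c_0s^{-2-p}$ for all $s\le n$.

(i) Fix such $\eta'$ and $p$, and take $s_0$ from Proposition~\ref{prop:grow}
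with $\Lambda=2$.  Positions of span $0$ are always kept once $\eps_+\le1$.  By
Lemma~\ref{lem:spread}(i), spans up to $s_0$ are kept where $r\ge L_{s_0}:=2$.
Suppose that spans up to $s\le n$ are kept where $r\ge L_s$.  By
Proposition~\ref{prop:grow}, spans up to $2s$ are kept where
\[
 r\ge L_{2s}:=L_s+(2+2/\eta')s .
\]
Along $s=2^is_0$ this gives $L_s\le Cs$, which proves (i).

(ii) Take $\eta<\eta'<\eta_\gamma$ and $s=\lceil\delta'n\rceil$.  On the
rectangle $\Rc$ formed with the speed $\eta'$ we have
\[
 r\ge\min\{\delta n-2s,\ (1-\eta/\eta')\delta n-s\}.
\]
This exceeds $C_\gamma s+2$ if $\delta'$ is small and $n$ is large.  By (i) the
hypothesis of Proposition~\ref{prop:grow} holds, with $\Lambda=1/\delta'$.
\end{proof}

\subsection{The amount of fill}

\begin{theorem}\label{thm:fill}
Under \eqref{eq:gamma}, with $\eta_\gamma$ as in \eqref{eq:eta},
\[
 \lim_{n\to\infty}\frac{\nnz(\Ft)}{n^3}=
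 \begin{cases}\eta_\gamma-\eta_\gamma^2/3,&0\le\eta_\gamma\le1,\\
 1-1/(3\eta_\gamma),&1\le\eta_\gamma\le\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
A level $y<n$ has $n^2(1-(1-z)^2)+\mathcal O(n)$ positions of span at most $zn$,
for $0\le z\le1$.  Only $\mathcal O(\delta n^3)$ positions have a point with
$r<\delta n$.  Apply Theorems~\ref{thm:upper} and \ref{thm:lower}(ii), and let
$\delta\to0$ and $\eta\to\eta_\gamma$.  The limit is
$\int_0^1\bigl(1-(1-\min\{\eta_\gamma t,1\})^2\bigr)\,dt$.
\end{proof}

\begin{remark}
The complete factor has $n^3(1+o(1))$ entries.  By Lemma~\ref{lem:box}, a
positive fraction of them are at least $cn^{-2}$ in modulus.  For
$2<\gamma\le5/2$, removing the entries below the tolerance from the complete
factor would therefore leave at least $cn^3$ of them, whereas the incomplete
factorization leaves $o(n^3)$.  The missing entries are lost through the effect
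of earlier dropping on later candidates.
\end{remark}

\section{Choice of the drop tolerance}\label{sec:choice}

\subsection{The first Schur complement}

We number the eigenvalues $\lambda_j(\Th^{-1}T)$ in decreasing order.  By
\eqref{eq:T} they do not depend on $\kappa$.

\begin{theorem}\label{thm:robust}
Assume \eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] If $\gamma>5/2$, there is $C$, depending only on $\gamma$, such that
for all sufficiently large $n$ and all $\nu,\kappa>0$,
\[
 C^{-1}T\preceq\Th\preceq2T,\qquad\sigma(\Sch_1^{-1}\Sc_1)\subset[\tfrac12,C].
\]
\item[(ii)] If $5/2<\gamma<3$, then
$\liminf_{n\to\infty}\lambda_j(\Th^{-1}T)\ge c/(j\eta_\gamma)$ for each $j$, with
an absolute constant $c$.
\item[(iii)] If $\gamma\le5/2$, then $\lambda_j(\Th^{-1}T)\to\infty$ for each
$j$.  The largest eigenvalue of $\Sch_1^{-1}\Sc_1$ tends to infinity along every
sequence with $n\to\infty$ and $\nu\kappa\to0$.
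\end{enumerate}
\end{theorem}

\begin{proof}
(i) The vector $\chi=r^{1/2}$ is the minimum of three functions, each of one
variable.  At a given node, compare $\chi$ with the one that attains the
minimum.  Since the off-diagonal entries of $A$ are nonpositive and
$2\sqrt t-\sqrt{t-1}-\sqrt{t+1}\ge t^{-3/2}/4$, we get $A\chi\ge r^{-3/2}/4$.

Fix a node $v$, and let $\mathcal B$ be the set of nodes within distance
$\varrho=cr(v)$ of $v$ in the maximum norm.  If $c\le1/4$ is small, every path in
$\mathcal B$ is admissible by Theorem~\ref{thm:lower}(i).  The total full weight
of those starting at $v$ is $(A_{\mathcal B}^{-1}\one)(v)$, where
$A_{\mathcal B}$ is the principal submatrix.  This is at least $\varrho^2/6$.  For
$\varrho<1$ the path without steps suffices.  For $\varrho\ge1$, the function
$f(u)=\varrho^2-\|u-v\|_2^2$ is negative outside $\mathcal B$ and satisfies
$Af\le4$ on $\mathcal B$, so $A_{\mathcal B}^{-1}\one\ge f/4$.

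Lemma~\ref{lem:paths}(iii) now gives $M^{-1}A\chi\ge c\chi$.  The nonnegative
matrix $M^{-1}R=I-M^{-1}A$ thus has spectral radius at most $1-c$.  Hence
$cA^{-1}\preceq M^{-1}\preceq2A^{-1}$.  Taking trailing blocks proves the first
claim, and Lemma~\ref{lem:modes} the second.

(ii), (iii) Let $\eta>\eta_\gamma$, $\delta>0$ and $m=(\eta+\delta)n$.  By
Theorem~\ref{thm:upper} and \eqref{eq:X}, $X_n(a,b)$ vanishes for $|b-a|>m$ when
$n$ is large, and it is always at most $\beta_{b-a}$.  The row sums of
$A_{\Gamma\Gamma}$ are at least $1$.  So $A_{\Gamma\Gamma}-X_n$ has nonpositive
off-diagonal entries and row sums at least $\sum_{|j|>m}\beta_j\ge c/m$.
Cutting admissible paths at their visits to the top row gives
\[
 0\le(M^{-1})_{\Gamma\Gamma}\le(A_{\Gamma\Gamma}-X_n)^{-1}.
\]
It follows that $\|\Th\|_2\le Cm/\kappa$ with an absolute constant.  By
Lemma~\ref{lem:modes},
\[
 \lambda_j(\Th^{-1}T)\ge\frac{cn}{jm},\qquad
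 \lambda_{\max}(\Sch_1^{-1}\Sc_1)\ge\frac{T_1}{N_1+\|\Th\|_2}
 \ge\frac{c}{\nu\kappa+m/n}.
\]
Let $\eta\downarrow\eta_\gamma$ and $\delta\downarrow0$.
\end{proof}

The term $o(1)$ in \eqref{eq:gamma} absorbs constants and logarithms.  Part
(iii) therefore applies to $\eps=c\,h^{5/2}|\log h|^{-k}$ for every $c>0$ and
every $k$.  Part (ii) shows that the constant in (i) must grow at least like
$(\gamma-5/2)^{-1}$ as the endpoint is approached.

\subsection{The coupled preconditioner}

The rule for $\alpha$ does not compensate for a tolerance that is too large.

\begin{proposition}\label{prop:Q}
Fix $n$, $\nu$, the slip coefficient and $\alpha_0>0$, and let
$\alpha=\alpha_0\min\{1,\kappa\}$.  Then $\Qh_\alpha$ is nonsingular for small
$\kappa$, and the spectral radius $\rho$ satisfies
\[
 \liminf_{\kappa\to0}\rho(\Qh_\alpha^{-1}\K)\ge\lambda_2(\Th^{-1}T).
\]
Under \eqref{eq:gamma} with $\gamma\le5/2$, the right-hand side tends to infinity
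with $n$.
\end{proposition}

\begin{proof}
Eliminating the Darcy unknowns, as in \cite{CL}, shows that the eigenvalues of
$\Qh_\alpha^{-1}\K$ are $1$, repeated $n^2$ times, and those of the pencil
\[
 (\Sc_1+\lambda\Sch_1)w-(1+\lambda)B^Tq=0,\qquad
 (\lambda-1)Bw+\lambda\alpha q=0 .
\]
Let $v$ be the interface part of $w$, and write $q=q_0+\kappa^{-1}P\one$ with
$q_0\perp\one$.  Multiply the interface equations by $\kappa$, and split the
second block of equations into its sum and its mean-free part.  As $\kappa\to0$
the pencil converges to a block triangular one.  With $T_0=\kappa T$ and
$\Th_0=\kappa\Th$, one diagonal block is
\[
 (T_0+\lambda\Th_0)v-(1+\lambda)nP\one=0,\qquad
 (\lambda-1)n\one^Tv+\lambda\alpha_0n^2P=0 .
\]
Its leading coefficient is nonsingular, since $\Th_0$ is positive definite.  The
leading coefficient of the other block is a saddle-point matrix built from
$\diag(A_{11},A_{33})$ and $[B_x\ B_y]$, acting on mean-free pressures.  It is
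nonsingular too.  Hence $\Qh_\alpha$ is nonsingular for small $\kappa$, and the
eigenvalues converge to those of the limit.

Eliminating $P$, we find that $\lambda=-\mu<0$ is an eigenvalue of the limit
whenever the symmetric matrix
\[
 \mu\Th_0+\frac{\mu^2-1}{\mu\alpha_0}\one\one^T-T_0
\]
is singular.  This matrix is positive definite for large $\mu$.  It is not
positive definite for $\mu=\lambda_2(\Th^{-1}T)$, because the span of the first
two eigenvectors of $\Th^{-1}T$ contains a nonzero vector orthogonal to $\one$.
So it is singular for some $\mu\ge\lambda_2(\Th^{-1}T)$.  The last claim is
Theorem~\ref{thm:robust}(iii).
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For tolerances $h^{\gamma+o(1)}$ in the natural ordering, the fill of the Darcy
factor advances from row to row at the speed \eqref{eq:eta}.  The interface
approximation is uniform in the mesh and the physical parameters exactly when
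this speed is positive, and the factor then has at least $cn^3$ entries.  Tuning
the exponent therefore cannot give both uniformity and a saving of more than a
constant factor in storage.  On the square it is better to compute $T$ from the
sine vectors of Lemma~\ref{lem:modes}.  For other geometries, the fractional
interface operators of \cite{BKKM} are an alternative.

Our statements are asymptotic, and they concern sparsity and spectra.  We have
not estimated how large $n$ must be for the wedge to be visible, and we do not
derive GMRES iteration counts.  It would be interesting to find the rate of
divergence at $\gamma=5/2$, and to decide whether $\lambda_1(\Th^{-1}T)$ has a
limit for $5/2<\gamma<3$.  Three dimensions, variable permeability and
factorizations with diagonal compensation are not covered by the present
proofs.

\end{document}
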